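# On multivariate M-estimators that minimize a loss: classification, breakdown point and relation to S-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the affine equivariant estimators of location $t$ and covariance $C$ in dimension $p\ge2$ that minimize an average loss. We assume that the loss is twice continuously differentiable and that the minimizer is regular (unique, continuous and nondegenerate) on some open invariant set of weighted samples. The loss can then be taken to be $\ell(d)+\log\det C$ or $(\det C)^{-\alpha}\ell(d)$, where $d$ is the Mahalanobis distance. Unless it is of the second type with $\alpha>0$, the contamination breakdown point is at most $1/(p+1)$, whatever the shape of $\ell$. For every $\alpha>0$ a suitable $\ell$ gives the maximal breakdown point. At normal and Student distributions, a limiting breakdown point $1/2$ can be combined with efficiency arbitrarily close to 1. S-estimators with a smooth, eventually constant $\rho$-function arise as limits when $\alpha\to\infty$, but lie outside the class. Where both are regular, not even one coordinate of such an S-estimator is a function of a minimum-loss estimator with finitely many parameters.

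*AMS subject classifications.* Primary 62F35, 62H12.

*Key words and phrases.* M-estimators, S-estimators, affine equivariance, breakdown point, efficiency, elicitability.

## 1. Introduction and preliminaries

An M-estimator can be defined as a root of a sum of estimating functions or as a minimizer of a sum of losses [Huber (1967)]. Lopuhaä (1989) showed that multivariate S-estimators [Rousseeuw and Yohai (1984); Davies (1987)] are M-estimators of the first kind. He also pointed out that the equations need not single out the S-estimate, and that its high breakdown point sets it apart from the familiar M-estimators. This invites a comparison with the second kind. Which affine equivariant estimators minimize a sum of losses? Can any of them have a high breakdown point, and are the S-estimators among them?

The classical results are negative. For the equations of Maronna (1976) the breakdown point is at most $1/(p+1)$ [see Tyler (1986)], and Stahel (1981) obtained the bound $1/p$ for a wider class. Dümbgen and Tyler (2005) found the value $1/(p+\nu)$ at smooth distributions for the Student likelihood with $\nu\ge1$ degrees of freedom. The $\tau$-, CM- and MM-estimators combine a high breakdown point with high efficiency, but they use a constraint or an auxiliary scale [Lopuhaä (1991); Kent and Tyler (1996); Tatsuoka and Tyler (2000)].

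In Section 3 we show that, under smoothness and regularity conditions, equivariance of the minimizer leaves only two types of loss. In Section 4 we prove the bound $1/(p+1)$ for the first type without any monotonicity assumption, and show that the second type attains the maximal breakdown point. Section 5 places the S-estimators on the boundary of this class, and Section 6 treats efficiency. The proofs are collected in the Appendix.

Losses of the second type are not new as formulas. They arise when the density power divergence of Basu, Harris, Hjort and Jones (1998), or the two-parameter Bregman scores of Kanamori and Fujisawa (2014), are restricted to an elliptical model. The latter paper is the closest to Section 3. It characterizes scores of a prescribed integral form whose divergence is affine invariant up to a factor. We assume neither a form nor an invariance property for the loss. Roy, Sarkar, Ghosh and Basu (2023) give dimension-free breakdown bounds for minimum divergence estimators under conditions on the model and on the contaminating densities. Our contamination is unrestricted.

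Minimizers of an expected loss are also called elicitable, and we use Osband's principle from that theory [Osband (1985); Fissler and Ziegel (2016)]. Brehmer and Gneiting (2021) showed that the shortest interval of given probability, a univariate relative of the S-functional, is not elicitable. Frongillo and Kash (2021) study how many auxiliary parameters repair such a failure, and Jia (2026) shows that the number required for central moments grows with their order. For S-functionals no finite number suffices among regular estimators.

Throughout, $p\ge2$ and $\Theta$ is the set of pairs $\theta=(t,C)$ with $t\in\mathbb R^p$ and $C$ positive definite symmetric. We write
$$d=d(x;\theta)=\{(x-t)^TC^{-1}(x-t)\}^{1/2}.$$
An invertible affine map $gx=Ax+a$ acts by $g\theta=(At+a,ACA^T)$. The symbol $\nabla$ denotes differentiation with respect to the parameter, and $\Delta_x$ is the point mass at $x$.

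Let $\mathcal F$ be the class of *weighted samples*, that is, nonzero finite sums $\sum w_i\Delta_{x_i}$ with $w_i\ge0$. Our functionals do not depend on the total mass, which we take to be 1 except when varying the weights. A set $\mathcal U\subset\mathcal F$ is *open*, and a functional is *continuous*, if this holds in terms of the nonnegative weights on each finite set of points. By $\delta(F)$ we denote the largest proportion of the mass of $F$ on a hyperplane.

## 2. Definitions

**2.1. M-estimators.** From now on this name is reserved for minimizers.

**DEFINITION 2.1.** Let $\Gamma\subset\mathbb R^k$ be open and let $L:\mathbb R^p\times\Gamma\to\mathbb R$. The *M-functional* $M(F)$ is the set of minimizers of
$$Q_F(\gamma)=\int L(x,\gamma)\,dF(x).\tag{2.1}$$
It is *regular* on a nonempty open set $\mathcal U\subset\mathcal F$ if:

- (M1) $L(x,\cdot)$ is twice continuously differentiable for every $x$.
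- (M2) On $\mathcal U$ the minimizer exists, is unique and is continuous.
- (M3) For $F\in\mathcal U$, the matrices $\int\nabla^2L\,dF$ and $\int\nabla L\,\nabla L^TdF$ are nonsingular at $M(F)$.

Condition (M3) says that the usual sandwich covariance matrix exists and is nonsingular. The set $\mathcal U$ may be small, and nothing is assumed about minimizers outside it.

**2.2. S-estimators.** We use the conditions of Lopuhaä (1989), all of which hold for Tukey's biweight.

- (R1) $\rho$ is even and continuously differentiable, with $\rho(0)=0$. Put $\psi=\rho'$.
- (R2) For some $0<c_0<\infty$, $\rho$ is strictly increasing on $[0,c_0]$ and equals $a_0$ on $[c_0,\infty)$.
- (R3) $\psi'$ exists, and $\psi'(y)$ and $u(y)=\psi(y)/y$ are bounded and continuous.

Fix $0<b<a_0$. Put $r=b/a_0$ and $E(\theta)=\{x:d(x;\theta)\le c_0\}$.

**DEFINITION 2.2.** The *S-functional* $S(F)$ minimizes $\det C$ subject to
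$$\int\{\rho(d)-b\}\,dF\le0.\tag{2.2}$$

A solution satisfies (2.2) with equality. By Section 2.3 of Lopuhaä (1989) it also satisfies
$$\int\Psi(x,\theta)\,dF(x)=0,\tag{2.3}$$
where $\Psi=(\Psi_1,\Psi_2)$ is given by
$$\Psi_1=u(d)(x-t),\qquad \Psi_2=pu(d)(x-t)(x-t)^T-\{\psi(d)d-\rho(d)+b\}C.$$
Note that $\operatorname{tr}(C^{-1}\Psi_2)=p\{\rho(d)-b\}$. Under (R3), $\Psi$ is continuously differentiable in $\theta$. We call $S$ *regular* on $\mathcal U$ if it satisfies (M2) and $\Lambda_F=\int\nabla\Psi(x,S(F))\,dF$ is nonsingular there.

**2.3. Two types of loss.** For a function $\ell$ on $[0,\infty)$ consider
$$L(x,\theta)=\ell(d)+\log\det C,\tag{A}$$
$$L(x,\theta)=(\det C)^{-\alpha}\ell(d),\qquad\alpha\ne0.\tag{B}$$
In both cases $L(gx,g\theta)=c(g)L(x,\theta)+c'(g)$ with $c(g)>0$, so the minimizers are affine equivariant. Type (A) contains the elliptical likelihoods.

**DEFINITION 2.3.** For $\alpha>0$ and $\rho$ satisfying (R1) and (R2), let $M_\alpha$ be the M-functional with loss
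$$L_\alpha(x,\theta)=(\det C)^{-\alpha}\{\rho(d)-b\}.\tag{2.4}$$

Its first-order conditions are
$$\int u(d)(x-t)\,dF=0,\qquad\int\big[u(d)(x-t)(x-t)^T-2\alpha\{b-\rho(d)\}C\big]\,dF=0.\tag{2.5}$$

**EXAMPLE 2.1** (Density power divergence). For the normal model and exponent $2\alpha$, this divergence gives type (B) with
$$\ell(d)=(1+2\alpha)^{-p/2}-\{1+1/(2\alpha)\}e^{-\alpha d^2}.$$
An atom of mass exceeding $2\alpha(1+2\alpha)^{-1-p/2}$ makes (2.1) unbounded below: put $t$ at the atom and let $C\to0$. This threshold is less than $2/(ep)$ for every $\alpha>0$. Thus a positive exponent alone does not ensure a high breakdown point.

## 3. Affine equivariant M-functionals

**THEOREM 3.1.** *Let $L$ be twice continuously differentiable on $\mathbb R^p\times\Theta$. Suppose that $M$ is regular on an affine invariant open set $\mathcal U$, and that $M(gF)=gM(F)$ for all $F\in\mathcal U$ and all $g$. Then there is a twice continuously differentiable loss $L_*$ of type* (A) *or* (B) *that has the same minimizers as $L$ at every $F\in\mathcal F$ at which $L$ has a minimizer.*

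*Moreover, either $L_*=a\,d^{\,m}+\log\det C$ with $a>0$ and $m\ge2$, or*
$$L(x,\theta)=\kappa L_*(x,\theta)+f_0(x)\tag{3.1}$$
*for a constant $\kappa>0$ and a function $f_0$.*

The exception to (3.1) is needed. The sample mean and covariance, for instance, also minimize the average of $\|x-t\|^2+\|xx^T-C-tt^T\|^2$. Apart from the power losses, equivariance of the estimator forces invariance of the loss, up to a factor and an additive term.

## 4. Breakdown point

Say that $M$ *resists* $\varepsilon\in(0,1)$ at $F\in\mathcal F$ if minimizers exist at $(1-\varepsilon)F+\varepsilon H$ for every $H\in\mathcal F$, and all of them lie in one compact subset of $\Theta$. The *contamination breakdown point* $\varepsilon^*(F)$ is the supremum of such $\varepsilon$, or 0 if there are none. The *replacement breakdown point* $\varepsilon_n^*$ is the least $m/n$ for which the same property fails when $m$ of $n$ observations are replaced arbitrarily.

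**THEOREM 4.1.** *Let $\ell$ be any continuous function and let $F\in\mathcal F$. For type* (A), *$\varepsilon^*(F)\le1/(p+1)$. For type* (B) *with $\alpha<0$, $\varepsilon^*(F)=0$.*

Together with Theorem 3.1 this gives the following.

**COROLLARY 4.1.** *If $M$ satisfies the conditions of Theorem 3.1 and $\varepsilon^*(F)>1/(p+1)$ at some $F\in\mathcal F$, then its loss has the form* (3.1) *with $L_*$ of type* (B) *and $\alpha>0$.*

In this remaining case the barrier disappears.

**THEOREM 4.2.** *Let $\rho$ satisfy* (R1) *and* (R2), *and let $\alpha>0$.*

(i) *If $\delta(F)<1-r$, then $M_\alpha$ has*
$$\varepsilon^*(F)=\min\Big\{r,\ 1-\frac{r}{1-\delta(F)}\Big\}.$$

(ii) *At $n\ge p+1$ points in general position, if $r\le(n-p)/(2n)$, then $M_\alpha$ has $\varepsilon_n^*=\lceil nr\rceil/n$.*

For $r=(n-p)/(2n)$ we obtain $\lfloor(n-p+1)/2\rfloor/n$. This is the upper bound for all affine equivariant covariance estimators [Davies (1987), Theorem 6]. A fixed loss with $r=1/2$ has contamination breakdown point $(n-2p)/(2n-2p)$ at $n>2p$ points in general position, which tends to $1/2$. The compactness argument in the proof follows the one for S-estimators in Davies (1987) and Lopuhaä and Rousseeuw (1991).

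## 5. Relationship with S-estimators

**PROPOSITION 5.1.** *Let $\rho$ satisfy* (R1) *and* (R2), *and let $\delta(F)<1-r$.*

(i) *Every $\theta\in M_\alpha(F)$ solves the S-problem with $b$ replaced by $b_F=\int\rho(d(x;\theta))\,dF$, and $b_F<b$.*

(ii) *As $\alpha\to\infty$, the sets $M_\alpha(F)$ eventually lie in a compact set, and all their limit points solve the S-problem with constant $b$.*

Indeed, $M_\alpha$ minimizes $\log\det C-\alpha^{-1}\log\{b-\int\rho(d)\,dF\}$, which is the logarithmic barrier version of the S-problem. The CM-estimators of Kent and Tyler (1996) share property (i).

One might now expect the S-functional to minimize some average loss itself, at least after auxiliary parameters are added. The next theorem excludes this. It assumes no equivariance.

**THEOREM 5.1.** *Let $\rho$ satisfy* (R1)–(R3). *Let $M$ be an M-functional with values in $\Gamma\subset\mathbb R^k$, for any finite $k$, that is regular on $\mathcal U$.*

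(i) *There is no continuously differentiable $G:\Gamma\to\Theta$ such that $G(M(F))$ solves* (2.3) *for all $F\in\mathcal U$.*

(ii) *Suppose that $S$ is also regular on $\mathcal U$. If $\phi:\Theta\to\mathbb R$ is continuously differentiable and $\phi(S(F))$ is a function of $M(F)$ on $\mathcal U$, then $\nabla\phi(S(F))=0$ for all $F\in\mathcal U$.*

Part (ii) rules out every location coordinate, variance and correlation of the S-estimator, and also its determinant.

**REMARK 5.1.** It matters that $M$ is a minimizer. Together with its Lagrange multiplier $\lambda$, a regular S-estimate is a stationary point of the average of $\log\det C+\lambda\{\rho(d)-b\}$.

## 6. Asymptotic variance at elliptical distributions

Let $F$ have density $(\det\Sigma)^{-1/2}f(d^2(x;\mu,\Sigma))$, and put $D=d(X;\mu,\Sigma)$ for $X\sim F$. We assume:

- (F) $f$ is positive and continuously differentiable, $f'<0$, and $\log f(e^s)$ is concave.
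- (R4) $\psi>0$ on $(0,c_0)$, and $\log\psi(e^s)$ is concave for $s<\log c_0$.

Normal and Student distributions satisfy (F), and the biweight satisfies (R4). Below, $K_{p,p}$ is the commutation matrix.

**THEOREM 6.1.** *Assume* (F) *and* (R1)–(R4). *Let $b_0=\mathbb E\rho(D)<b<a_0$, and take*
$$\alpha=\frac{\mathbb E\psi(D)D}{2p(b-b_0)}.\tag{6.1}$$
*Then $(\mu,\Sigma)$ is the unique minimizer of $\int L_\alpha\,dF$. Minimizers $(t_n,C_n)$ based on $n$ independent observations are strongly consistent, and $n^{1/2}(t_n-\mu)$ and $n^{1/2}\operatorname{vec}(C_n-\Sigma)$ are asymptotically independent and centred normal. Their covariance matrices are $\lambda\Sigma$ and*
$$\sigma_1(I+K_{p,p})(\Sigma\otimes\Sigma)+\sigma_2\operatorname{vec}(\Sigma)\operatorname{vec}(\Sigma)^T,$$
*where*
$$\lambda=\frac{\mathbb E\psi^2(D)}{p\,g_1^2},\qquad\sigma_1=\frac{p(p+2)\mathbb E\psi^2(D)D^2}{g_2^2},\qquad\sigma_2=-\frac{2\sigma_1}p+\frac{4\operatorname{Var}\{\psi(D)D+2p\alpha\rho(D)\}}{g_0^2}\tag{6.2}$$
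*and*
$$\begin{aligned}g_1&=\mathbb E[(1-1/p)u(D)+\psi'(D)/p],\\ g_2&=\mathbb E[\psi'(D)D^2+(p+1)\psi(D)D],\\ g_0&=\mathbb E[\psi'(D)D^2+(1+2p\alpha)\psi(D)D].\end{aligned}$$

The values $\lambda$ and $\sigma_1$ are those of the S-estimator with constant $b_0$ [Lopuhaä (1989), Corollary 5.1]. The breakdown point, however, is governed by $b$.

**COROLLARY 6.1.** *Let $F$ be normal or Student, and put $w(y)=-2f'(y^2)/f(y^2)$. Take $\psi(y)=w(y)\,y\,(1-y^2/c_0^2)_+^2$, $b=a_0/2$ and $\alpha$ as in* (6.1). *For all large $c_0$, Theorem 6.1 applies and the limiting breakdown point is $1/2$. As $c_0\to\infty$, the asymptotic covariance of $(t_n,C_n)$ tends to that of the maximum likelihood estimator.*

Table 1 uses values at the normal distribution from Tables 1 and 2 of Lopuhaä (1989). Its last row follows from Theorems 4.2 and 6.1. We make no claim about maximum bias.

**TABLE 1.** *Asymptotic variances and limiting breakdown points*

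| Estimator | $\lambda$, $p=2$ | $\sigma_1$, $p=2$ | Breakdown, $p=2$ | $\lambda$, $p=10$ | $\sigma_1$, $p=10$ | Breakdown, $p=10$ |
|---|---|---|---|---|---|---|
| Huber, 10% winsorized | 1.012 | 1.087 | 0.217 | 1.002 | 1.014 | 0.063 |
| Biweight S, $r=0.5$ | 1.725 | 2.656 | 0.5 | 1.072 | 1.093 | 0.5 |
| Biweight S, $r=0.1$ | 1.011 | 1.018 | 0.1 | 1.001 | 1.001 | 0.1 |
| $M_\alpha$, previous $\rho$, $b=a_0/2$ | 1.011 | 1.018 | 0.5 | 1.001 | 1.001 | 0.5 |

**REMARK 6.1.** The regularity assumptions of Sections 3 and 5 hold in the standard situation. Under the conditions of Theorem 6.1, both $M_\alpha$ and $S$ are regular on affine invariant open sets that almost surely contain the empirical distribution for all large $n$.

## APPENDIX

Let $V_\gamma$ be the linear span of the $k$ functions $x\mapsto\partial L(x,\gamma)/\partial\gamma_j$. Call a finitely supported signed measure $\nu$ *neutral* at $F$ if $F+h\nu\in\mathcal F$ and $M(F+h\nu)=M(F)$ for all small $h>0$. The first lemma is a form of Osband's principle.

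**LEMMA A.1.** *Let $M$ be regular on $\mathcal U$, let $F\in\mathcal U$, and put $\gamma_0=M(F)$.*

(i) *$V_{\gamma_0}$ has dimension $k$. It consists exactly of the functions $v$ with $\int v\,d\nu=0$ for all neutral $\nu$.*

(ii) *For $\gamma$ near $\gamma_0$ there is an $F_\gamma\in\mathcal U$ with $M(F_\gamma)=\gamma$. It has the support of $F$, its weights are continuously differentiable in $\gamma$, and $F_{\gamma_0}=F$.*

**PROOF.** Fix a finite set containing the support of $F$. By the implicit function theorem, for weights near those of $F$ the first-order conditions have exactly one root in a fixed neighbourhood of $\gamma_0$. By (M2) this root is the minimizer. Hence a $\nu$ that is nonnegative off the support of $F$ is neutral if and only if $\int\nabla L(x,\gamma_0)\,d\nu=0$.

By (M3) there are support points $x_1,\dots,x_k$ whose gradients form a basis. For any $x$, write $\nabla L(x,\gamma_0)=\sum a_i(x)\nabla L(x_i,\gamma_0)$. The functions $a_i$ form a basis of $V_{\gamma_0}$, and $\Delta_x-\sum a_i(x)\Delta_{x_i}$ is neutral. A function annihilated by all neutral measures therefore equals $\sum v(x_i)a_i$. This proves (i).

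For (ii), solve the linear equations $\int\nabla L(x,\gamma)\,dF_\gamma=0$ for the weights at $x_1,\dots,x_k$, keeping the other weights fixed. □

**PROOF OF THEOREM 3.1.** Put $q=\|x\|^2$. As $p\ge2$, this polynomial is irreducible over the reals. We also use the following fact.

(P) If a polynomial of degree at most 4 agrees on a sphere $q=q_0>0$ with one of degree at most 2, then its cubic and quartic parts are divisible by $q$.

Indeed, the difference of the two is $q-q_0$ times a polynomial of degree at most 2.

*Step 1: A condition on the derivative of the loss.* Let $\theta_0=(0,I)$ and $V=V_{\theta_0}$. By equivariance there is an $F\in\mathcal U$ with $M(F)=\theta_0$, and Lemma A.1(i) gives
$$V_{g\theta_0}=\{v\circ g^{-1}:v\in V\}.\tag{A.1}$$
In particular, $V$ is invariant under the orthogonal group $O(p)$. Let $\bar F$ be the average of $gF$ over $g\in O(p)$. Then $\int v\,d\bar F=0$ for all $v\in V$.

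Let $T=T_1\oplus T_2\oplus T_0$ be the space of vector fields
$$\zeta(x)=\beta+Bx+\tau x,$$
where $\beta\in\mathbb R^p$, $B$ is symmetric with trace zero and $\tau\in\mathbb R$. The relation $C^{-1/2}(x-t)=x+\zeta(x)$ defines coordinates $\zeta$ on $\Theta$ near $\theta_0$. Write
$$\zeta[v](x)=\zeta(x)^T\operatorname{grad}v(x),\qquad P_\zeta(x)=x^T\zeta(x).$$
Call a linear map $h:T\to V$ *admissible* if
$$\zeta[h\zeta']-\zeta'[h\zeta]\in V\qquad\text{for all }\zeta,\zeta'\in T,\tag{A.2}$$
and if the form $\langle\zeta,\zeta'\rangle_h=\int\zeta[h\zeta']\,d\bar F$ is positive definite. By (A.2) this form is symmetric. An admissible map is injective, hence bijective.

The map $h\zeta=\partial_\zeta L(\cdot,\theta_0)$ is admissible. To see this, take a basis $(v_j)$ of $V$. By (A.1),
$$\partial_{\zeta'}L(x,\theta(\zeta))=\sum_jc_j(\zeta)\,v_j(x+\zeta(x)).$$
Evaluation at $\dim V$ suitable points shows that the $c_j$ are continuously differentiable. Differentiating at $\zeta=0$ gives
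$$\partial_\zeta\partial_{\zeta'}L(\cdot,\theta_0)-\zeta[h\zeta']\in V.$$
Symmetry of second derivatives yields (A.2). Moreover, $\langle\cdot,\cdot\rangle_h$ is the average over $O(p)$ of the positive definite Hessians of $Q_{gF}$ at $\theta_0$.

*Step 2: An equivariant admissible map.* The admissible maps form a convex set that is invariant under conjugation by $O(p)$. Averaging over the group gives an admissible $\bar h$ that commutes with $O(p)$. For $x\ne0$, the linear form $\zeta\mapsto(\bar h\zeta)(x)$ is invariant under the orthogonal maps fixing $x$. Therefore
$$\bar h\zeta=2w_1(q)\beta^Tx+2w_2(q)x^TBx+\tau w_3(q).\tag{A.3}$$
The $w_i$ are continuously differentiable on $(0,\infty)$, and none vanishes identically. On each sphere, the elements of $V$ are thus polynomials of degree at most 2. The odd elements of $V$ are $w_1(q)$ times a linear form.

Applying (A.2) to the pairs $(\beta,Bx)$ and $(\beta,x)$ gives
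$$4(w_2'-w_1')(\beta^Tx)(x^TBx)+(4w_2-2w_1)\beta^TBx\in V,$$
$$(2w_3'-4qw_1'-2w_1)\beta^Tx\in V.$$
By (P) and irreducibility, the first relation forces $w_2'=w_1'$. It then shows that $w_2$ is a constant multiple of $w_1$. So either $w_1=w_2$ or both are constant. The second relation gives
$$w_3'=2qw_1'+\text{const}\cdot w_1.\tag{A.4}$$

*Step 3: The power case.* Suppose that $w_1$, and hence $w_2$, is a multiple of $q^c$. Since $q^c\beta^Tx$ is continuously differentiable at 0, we have $c\ge0$. By (A.4), $w_3=a_1q^{c+1}+a_2$. Now $\int w_3\,dF=0$, and $F$ is not a point mass by (M3), so $a_1a_2<0$.

For a suitable $a>0$, the space $V$ is therefore spanned by the derivatives at $\theta_0$ of $L_*=a\,d^{2c+2}+\log\det C$. By (A.1), the averages of $L$ and $L_*$ have the same stationary points at every weighted sample. The average of $L_*$ is strictly convex in $(C^{-1/2},C^{-1/2}t)$. Thus any minimizer for $L$ is the unique minimizer for $L_*$, and the theorem holds in this case.

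*Step 4: The loss in the other cases.* From now on $w_1$ is not a multiple of a power. Then $w_1=w_2=R'$ for a function $R$ with $R''\not\equiv0$. The gradient of $R(\|x\|^2)$ has components in $V$, so this function extends to a twice continuously differentiable function on $\mathbb R^p$. Integrating (A.4), we get
$$\bar h\zeta=2R'(q)P_\zeta+\tau(a_1R(q)+a_2).$$
If $a_1\ne0$, add a constant to $R$ to make $a_2=0$, and put $L_*=(\det C)^{-a_1/(2p)}R(d^2)$. If $a_1=0$, put $L_*=R(d^2)-\{a_2/(2p)\}\log\det C$. At $\theta_0$ we have $\partial_\zeta d^2=2P_\zeta$ and $\partial_\zeta\log\det C=-2p\tau$. So in both cases $\partial_\zeta L_*(\cdot,\theta_0)=\bar h\zeta$.

*Step 5: Every admissible map is a positive multiple of $\bar h$.* Write such a map as $h=\bar hK$. Then $K$ is self-adjoint and positive for $\langle\cdot,\cdot\rangle_{\bar h}$. This inner product is $O(p)$-invariant, so $T_0$, $T_1$ and $T_2$ are mutually orthogonal.

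On each sphere, $\zeta[\bar h\zeta']$ equals $4R''P_\zeta P_{\zeta'}$ plus a polynomial of degree at most 2. Choose a sphere on which $R''\ne0$. By (A.2) and (P), $q$ divides the cubic and quartic parts of
$$P_\zeta P_{K\zeta'}-P_{\zeta'}P_{K\zeta}.\tag{A.5}$$
Take $0\ne\zeta\in T_2$ and $\zeta'\in T_1\oplus T_0$. Since $q$ does not divide $P_\zeta$, it divides the quadratic part of $P_{K\zeta'}$. Hence $K$ preserves $T_1\oplus T_0$, and therefore also $T_2$.

Now let $\zeta\in T_2$ be an eigenvector, with eigenvalue $\kappa>0$. For every $\zeta'$, (A.5) equals $P_\zeta P_{(K-\kappa I)\zeta'}$, and divisibility gives $(K-\kappa I)\zeta'\in T_0$. By self-adjointness, $K-\kappa I$ is a multiple $\kappa'$ of the projection on $T_0$.

Apply (A.2) to $h-\kappa\bar h$ and the pair $(\beta,x)$. This gives $2\kappa'w_3'\beta^Tx\in V$. If $\kappa'\ne0$, then $w_3'$ is a constant multiple of $w_1$, and by (A.4) so is $qw_1'$. That is the power case. Hence $h=\kappa\bar h$.

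*Step 6: Conclusion.* For each affine $g$, the loss $L(gx,g\theta)$ defines the same regular functional on $\mathcal U$. By Lemma A.1 it has the same space $V$, so its derivative at $\theta_0$ is admissible. Step 5 and the transformation rule for $L_*$ give
$$\nabla L(x,\theta)=\kappa(\theta)\nabla L_*(x,\theta)\qquad\text{for all }x,\theta,$$
with $\kappa$ positive and continuously differentiable. By symmetry of second derivatives, $\nabla\kappa(\theta)$ and $\nabla L_*(x,\theta)$ are linearly dependent for every $x$. The latter vectors span a space of dimension greater than 1, so $\nabla\kappa=0$. As $\Theta$ is connected, (3.1) follows.

It remains to check the coefficient of $\log\det C$ when $a_1=0$. Let $e_1$ be a unit vector. Along $\theta=(\sigma ye_1,\sigma^2I)$ with $\sigma\to\infty$, all distances tend to any prescribed $y\ge0$. A negative coefficient would thus make $Q_F$ unbounded below. With a zero coefficient, the infimum of $\int L_*\,dF$ would be $\inf R$. Each support point would then have minimal loss at $M(F)$, hence zero gradient, contrary to (M3). So the coefficient is positive, and rescaling gives type (A). □

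**PROOF OF THEOREM 4.1.** Suppose that $M$ resists $\varepsilon$ at $F$, with compact set $K$. Write $Q^H$ for (2.1) at $(1-\varepsilon)F+\varepsilon H$. Then
$$\min_{\theta\in K}Q^H(\theta)\le Q^H(\theta')\qquad\text{for all }\theta'\in\Theta.\tag{A.6}$$
By approximation, (A.6) holds for every compactly supported probability measure $H$.

We first find a constant $A\ge0$ such that, for large $s$,
$$\ell(y)+As\ge0\qquad\text{for }0\le y\le e^{2s}.\tag{A.7}$$
For type (B) with $\alpha<0$ we can take $A=0$. Indeed, if $\ell(y)<0$, then the loss tends to $-\infty$ along $(\sigma ye_1,\sigma^2I)$.

For type (A), put $\ell_-(y)=\min_{[0,y]}\ell$. Choose $c_1$ with $d(x;\theta)\le c_1\|x\|$ for $\theta\in K$ and $\|x\|\ge1$. Apply (A.6) with $H=\Delta_x$ and $\theta'=(0,\sigma^{-2}I)$, where $c_1\le\sigma\le2c_1$. This gives $\ell(\sigma\|x\|)\ge\ell_-(c_1\|x\|)-O(1)$, uniformly. Hence $\ell_-(2y)\ge\ell_-(y)-O(1)$, and iteration gives (A.7).

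Fix $z$ outside the support of $F$. As $w\to\infty$, the function $\log d(e^we_1;\theta)-w$ is bounded and its derivative tends to 0, uniformly on $K$. Let $c$ bound its absolute value for large $w$. Take $c$ large enough to bound $|\log\|x-z\||$ on the support of $F$ as well. Fix $N>4c$ and put
$$J(s)=\int_{s+c}^{s+N-c}\{\ell(e^w)+As\}\,dw.$$
Let $H_s$ be the law of $e^We_1$, with $W$ uniform on $[s,s+N]$. By (A.7) and a change of variable, as $s\to\infty$,
$$\int\{\ell(d(x;\theta))+As\}\,dH_s\ge(1-o(1))\,J(s)/N\qquad\text{uniformly on }K.$$
At $\theta'=(0,\,I+(e^{2s}-1)e_1e_1^T)$ the determinant is $e^{2s}$, and the distances under $F$ and $H_s$ remain bounded. So (A.6) gives
$$J(s)\le N\{2/\varepsilon+A+o(1)\}s\ \ \text{for (A)},\qquad J(s)=O(e^{-2\alpha s})\ \ \text{for (B)}.\tag{A.8}$$

For type (A), take $H=\Delta_z$ and average $Q^H(z,e^{-2w}I)$ over $w\in[s+2c,s+N-2c]$. By (A.7) the result is at most
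$$(1-\varepsilon)\Big\{\frac{J(s)}{N-4c}-As\Big\}-2ps+O(1).$$
By (A.6) it is bounded below. Insert (A.8), divide by $s$, and let first $s$ and then $N$ tend to infinity. We obtain $(1-\varepsilon)/\varepsilon\ge p$, that is, $\varepsilon\le1/(p+1)$.

For type (B), take any $H\in\mathcal F$, and choose $z$ and $c$ above for the union of the supports of $F$ and $H$. The same average is now $O(e^{2p\alpha s}J(s))=O(e^{2(p-1)\alpha s})$, which tends to 0. Since $\ell\ge0$, some $\theta\in K$ has $\ell(d(x;\theta))=0$ on the support of $H$. Let these supports increase to a dense set. Compactness of $K$ gives $\ell\equiv0$. But then every $\theta$ is a minimizer, a contradiction. □

**LEMMA A.2.** *For $F\in\mathcal F$ and $c<\infty$, the set of $\theta$ with $F(E(\theta))>\delta(F)$ and $\det C\le c$ is relatively compact in $\Theta$.*

**PROOF.** Such an ellipsoid contains one of the finitely many nondegenerate simplices with vertices in the support of $F$. This bounds the smallest eigenvalue of $C$ from below. The determinant then bounds the largest eigenvalue, and hence also $t$. □

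**PROOF OF THEOREM 4.2.** Let $F'=(1-\varepsilon)F+\varepsilon H$, where
$$\varepsilon<r,\qquad(1-\varepsilon)(1-\delta(F))>r.\tag{A.9}$$
Choose $\sigma$ with $(1-\varepsilon)\int\rho(\|x\|/\sigma)\,dF+\varepsilon a_0<b$. Then $Q_{F'}(0,\sigma^2I)\le-\eta$ for some $\eta>0$ that does not depend on $H$.

Any $\theta$ with $Q_{F'}(\theta)\le-\eta$ has $\det C\le(b/\eta)^{1/\alpha}$ and $\int\rho(d)\,dF'<b$. The second inequality gives $(1-\varepsilon)\{1-F(E(\theta))\}<r$, so $F(E(\theta))>\delta(F)$. By Lemma A.2, minimizers exist and lie in a compact set that does not depend on $H$.

Suppose next that $\varepsilon\ge r$. Given a compact $K$, put $H$ at a point outside all $E(\theta)$, $\theta\in K$. Then $Q_{F'}\ge0$ on $K$, whereas $Q_{F'}(0,\sigma^2I)<0$ for large $\sigma$. So $K$ contains no minimizer.

Finally, suppose that $(1-\varepsilon)(1-\delta(F))<r$. Put $H$ on a hyperplane of $F$-mass $\delta(F)$, and take $t$ on that hyperplane. Fix the eigenvalues of $C$ along the hyperplane large enough, and let the remaining one tend to 0. Then $\int\rho(d)\,dF'$ stays below a constant less than $b$, so $Q_{F'}\to-\infty$. This proves (i).

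For (ii), let $m<nr$, let $F$ be the empirical distribution of the retained points, and put $\varepsilon=m/n$. Then $(1-\varepsilon)(1-\delta(F))=(n-m-p)/n>r$, so (A.9) holds. There are only finitely many such $F$. For $m\ge nr$ the argument for $\varepsilon\ge r$ applies. □

**PROOF OF PROPOSITION 5.1.** The minimum of $Q_F$ is negative, so $b_F<b$. A parameter with $\int\rho(d)\,dF\le b_F$ and a smaller determinant would have smaller loss. This proves (i).

For (ii), let $(t',C')$ satisfy (2.2). The interior of its ellipsoid has mass at least $1-r>\delta(F)$, so it contains a support point other than $t'$. For $\sigma>1$ we therefore have $\int\rho(d(x;t',\sigma C'))\,dF=b-\eta$ with $\eta>0$. A minimizer $(t_\alpha,C_\alpha)$ satisfies
$$b(\det C_\alpha)^{-\alpha}\ge\eta(\sigma^p\det C')^{-\alpha}.$$
Letting $\alpha\to\infty$ and then $\sigma\downarrow1$ gives $\limsup\det C_\alpha\le\det C'$. The minimizers satisfy (2.2), so Lemma A.2 applies. Their limit points satisfy (2.2) and have minimal determinant. □

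**LEMMA A.3.** *Assume* (R1)–(R3). *Let $M$ be regular on $\mathcal U$, let $F\in\mathcal U$, and put $\gamma_0=M(F)$. There is no continuously differentiable map $G$ from a neighbourhood of $\gamma_0$ into $\Theta$ such that, for every $\gamma$, all components of $\Psi(\cdot,G(\gamma))$ belong to $V_\gamma$.*

**PROOF.** Suppose that $G$ exists, and write $\varrho(x,\gamma)=\rho(d(x;G(\gamma)))$. Then
$$b-\varrho(x,\gamma)=\xi(\gamma)^T\nabla L(x,\gamma),\qquad\Psi_1(x,G(\gamma))=B(\gamma)\nabla L(x,\gamma)\tag{A.10}$$
for all $x$. Evaluation at the points $x_1,\dots,x_k$ of Lemma A.1 shows that $\xi$ and $B$ are continuously differentiable near $\gamma_0$. Also $\xi(\gamma_0)\ne0$, because $\varrho$ is not constant in $x$.

Let $\gamma_s$ solve $\dot\gamma_s=\xi(\gamma_s)$, starting at $\gamma_0$, and put $\theta_s=(t_s,C_s)=G(\gamma_s)$. Differentiate the first identity in (A.10) with respect to $\gamma$. Since $\nabla^2L$ is symmetric, we get
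$$\frac d{ds}\nabla L(x,\gamma_s)=-(D\xi)^T\nabla L(x,\gamma_s)-\nabla\varrho(x,\gamma_s),\tag{A.11}$$
where $D\xi$ is the Jacobian matrix.

Take $s=0$, multiply by $\xi^T$ and integrate with respect to $F$. Because $\theta_0$ satisfies (2.3), this gives
$$0<\xi^T\nabla^2Q_F(\gamma_0)\,\xi=-\frac d{ds}\int\varrho(x,\gamma_s)\,dF=\frac1{2p}\Big(\int\psi(d)d\,dF\Big)\frac d{ds}\log\det C_s.$$
So the volume of $E(\theta_s)$ is strictly increasing near $s=0$.

For every small $s>0$ there is thus a point $y\notin E(\theta_0)$ in the interior of $E(\theta_s)$. Its entrance time $\inf\{s'\ge0:d(y;\theta_{s'})<c_0\}$ lies in $(0,s)$. We can therefore choose $y_1,\dots,y_{k+1}$ with distinct small entrance times. There are numbers $\nu_j$, not all zero, such that
$$Z(s)=\sum_j\nu_j\nabla L(y_j,\gamma_s)$$
vanishes at $s=0$.

Among the points with $\nu_j\ne0$, let $y$ enter first, and put $\chi(s)=\psi(d(y;\theta_s))\ge0$. Choose $s_1$ slightly larger than the entrance time of $y$. On $[0,s_1]$ the other points with $\nu_j\neq0$ have $\psi(d)=0$, and $d(y;\theta_s)\ge c_0/2$.

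On this interval (A.11) gives $\|\dot Z\|\le c(\|Z\|+\chi)$, so that $\|Z(s)\|\le c'\int_0^s\chi$. The second identity in (A.10) gives $\chi(s)\le c''\|Z(s)\|$. By Gronwall's inequality, $\chi\equiv0$ on $[0,s_1]$. Then $\rho(d(y;\theta_s))$ remains equal to $a_0$, which contradicts the entrance of $y$. □

**PROOF OF THEOREM 5.1.** If $G$ were as in (i), every measure neutral at $F$ would annihilate $\Psi(\cdot,G(M(F)))$. Lemmas A.1 and A.3 show that this is impossible.

For (ii), suppose that the conclusion fails. Shrink $\mathcal U$ so that $\nabla\phi(S(F))\ne0$ throughout. By the implicit function theorem, $S$ is continuously differentiable in the weights. The derivative of $\phi\circ S$ at $F$ in the direction $\nu$ is $\int f_F\,d\nu$, where
$$f_F(x)=-\nabla\phi(S(F))^T\Lambda_F^{-1}\Psi(x,S(F)).$$
This derivative vanishes for neutral $\nu$. By Lemma A.1, $f_F\in V_{M(F)}$.

The function $f_F$ equals a constant $f_F(\infty)$ outside $E(S(F))$. With $z=C^{-1/2}(x-t)$ we can write
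$$f_F-f_F(\infty)=u(d)(\beta^Tz+z^TBz)+c\{\rho(d)-a_0\},$$
where $B$ is symmetric with trace zero and $(\beta,B,c)\ne0$. The radii with $u(d)>0$ are dense in $(0,c_0)$. On each corresponding sphere the three terms are orthogonal. Their sum is thus a nonzero polynomial function, and it vanishes on no open subset of the sphere. So the support of $f_F-f_F(\infty)$ is exactly $E(S(F))$.

The members of a finite-dimensional space $W$ of continuous functions have only countably many different supports. Indeed, for each ball $O$ with rational centre and radius, let $W_O$ be the subspace vanishing on $O$. The support of $v$ is determined by the intersection of all $W_O$ containing $v$. This intersection equals that of finitely many of them.

Now let $\nu$ be neutral at $F$. For small $h$, the functions $f_{F+h\nu}-f_{F+h\nu}(\infty)$ lie in $V_{M(F)}+\mathbb R$, so they span a finite-dimensional space. Hence $E(S(F+h\nu))$, and therefore $S(F+h\nu)$, takes only countably many values. By continuity it is constant, and (2.3) gives $\int\Psi(x,S(F))\,d\nu=0$.

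By Lemma A.1(i), all components of $\Psi(\cdot,S(F))$ lie in $V_{M(F)}$, for every $F\in\mathcal U$. The map $G(\gamma)=S(F_\gamma)$, with $F_\gamma$ from Lemma A.1(ii), now contradicts Lemma A.3. □

**PROOF OF THEOREM 6.1.** We may assume that $(\mu,\Sigma)=\theta_0=(0,I)$. Any $\theta$ with $Q_F(\theta)\le Q_F(\theta_0)=b_0-b<0$ has bounded determinant and $F(E(\theta))\ge1-r$. Ellipsoids of bounded volume, with $F$-mass bounded away from 0, form a relatively compact family [Lopuhaä (1989), Lemma 3.1]. So a minimizer exists.

As in Proposition 5.1(i), a minimizer solves an S-problem with a constant in $(0,b)$. That constant equals $\mathbb E\rho(De^{-s})$ for some $s$. For strictly decreasing $f$ and $\rho$ satisfying (R1) and (R2), the S-problem with constant $\mathbb E\rho(D)$ has the unique solution $(\mu,\Sigma)$ [Davies (1987); see (5.1) in Lopuhaä (1989)]. Applied to $\rho(e^{-s}\,\cdot)$, this shows that the minimizer is $(0,e^{2s}I)$.

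It remains to maximize $e^{-2p\alpha s}m(s)$, where $m(s)=b-\mathbb E\rho(De^{-s})$. The derivative $m'$ is the convolution of the density of $\log D$ with $w\mapsto\psi(e^{-w})e^{-w}$. Both are log-concave by (F) and (R4), so $m'$ is positive and log-concave. Let $s_0<0$ be the zero of $m$. Since $m''/m'$ is nonincreasing, for $s>s_0$ we have
$$m(s)\frac{m''(s)}{m'(s)}\le\int_{s_0}^sm''=m'(s)-m'(s_0)<m'(s).$$
Thus $(\log m)''<0$ on $(s_0,\infty)$. Equation (6.1) says that $(\log m)'(0)=2p\alpha$, so $s=0$ is the unique maximizer. The same inequality gives $g_0=2p\alpha m'(0)-m''(0)>0$.

Empirical probabilities converge uniformly over ellipsoids almost surely [Ranga Rao (1962)]. The first argument of this proof therefore confines the sample minimizers to a compact set. On that set the average loss converges uniformly, and strong consistency follows.

With $z=C^{-1/2}(x-t)$, equations (2.5) say that the averages of
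$$u(d)z,\qquad u(d)(zz^T-d^2I/p),\qquad\psi(d)d+2p\alpha\{\rho(d)-b\}\tag{A.12}$$
vanish. By (R3), these functions and their parameter derivatives are continuous and, near $\theta_0$, bounded. By orthogonal invariance, the expected derivative is block diagonal with respect to $t$, the trace-free part of $C$, and $\operatorname{tr}C/p$. The blocks are the scalars
$$-g_1,\qquad-\frac{g_2}{p(p+2)},\qquad-\frac{g_0}2.$$
The first two are computed in the proof of Corollary 5.1 of Lopuhaä (1989), and the third follows by differentiation.

Integration by parts shows that $g_1$ and $g_2$ are positive multiples of $-\int_0^\infty\psi(y)y^pf'(y^2)\,dy$ and $-\int_0^\infty\psi(y)y^{p+2}f'(y^2)\,dy$. All three blocks are thus nonzero, and a Taylor expansion gives asymptotic normality.

The three parts of (A.12) are uncorrelated. The first two are those of the S-estimator with constant $b_0$, and give $\lambda$ and $\sigma_1$. The third gives the asymptotic variance $2\sigma_1/p+\sigma_2$ of $\operatorname{tr}C_n/p$. This proves (6.2). □

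**PROOF OF COROLLARY 6.1.** Here $w(y)=1$ or $w(y)=(\nu+p)/(\nu+y^2)$, so (R1)–(R4) hold. As $c_0\to\infty$ we have $a_0\to\infty$, while $b_0$ remains bounded and $\mathbb E\psi(D)D\to\mathbb Ew(D)D^2=p$. Hence $b>b_0$ eventually, $\alpha\to0$ and $2p\alpha b\to p$.

The functions (A.12) therefore tend to the likelihood scores, up to constant factors. Dominated convergence applies in (6.2), with polynomial bounds in the normal case and with powers of $1+\log(1+D^2)$ in the Student case. The breakdown point is given by Theorem 4.2(i). □

**PROOF OF REMARK 6.1.** For either functional, let $\mathcal U$ consist of the $F\in\mathcal F$ with $\delta(F)<1-r$ at which the solution is unique and the required matrices are nonsingular. This set is affine invariant.

Under small changes of the weights, the arguments for Theorem 4.2 and Proposition 5.1(ii) show that solutions exist, remain in a compact set and converge to the solution at $F$. The implicit function theorem then gives uniqueness. So $\mathcal U$ is open and the functional is regular on it.

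At the elliptical distribution the derivative matrices are nonsingular by the proof of Theorem 6.1. For $S$ one first rescales $\rho$ to have mean $b$, and the last block becomes $-\mathbb E\psi(D)D/2$. The covariance matrix of (A.12) is nonsingular as well. Consistency [for $S$, see Section 4 of Lopuhaä (1989)] and the locally uniform law of large numbers now place the empirical distribution in $\mathcal U$ for all large $n$. □

## REFERENCES

BASU, A., HARRIS, I. R., HJORT, N. L. and JONES, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85** 549–559.

BREHMER, J. R. and GNEITING, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli* **27** 1993–2010.

DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

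DÜMBGEN, L. and TYLER, D. E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* **32** 247–264.

FISSLER, T. and ZIEGEL, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* **44** 1680–1707.

FRONGILLO, R. and KASH, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108** 857–879.

HUBER, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

JIA, J. (2026). An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009.

KANAMORI, T. and FUJISAWA, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* **20** 2278–2304.

KENT, J. T. and TYLER, D. E. (1996). Constrained M-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

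LOPUHAÄ, H. P. (1989). On the relation between S-estimators and M-estimators of multivariate location and covariance. *Ann. Statist.* **17** 1662–1683.

LOPUHAÄ, H. P. (1991). Multivariate τ-estimators for location and scatter. *Canad. J. Statist.* **19** 307–321.

LOPUHAÄ, H. P. and ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4** 51–67.

OSBAND, K. H. (1985). Providing incentives for better cost forecasting. Ph.D. dissertation, Univ. California, Berkeley.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

ROUSSEEUW, P. J. and YOHAI, V. J. (1984). Robust regression by means of S-estimators. *Lecture Notes in Statist.* **26** 256–272. Springer, New York.

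ROY, S., SARKAR, A., GHOSH, A. and BASU, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

STAHEL, W. A. (1981). Breakdown of covariance estimators. Research Report 31, E.T.H., Zürich.

TATSUOKA, K. S. and TYLER, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.

TYLER, D. E. (1986). Breakdown properties of the M-estimators of multivariate scatter. Report, Dept. Statistics, Rutgers Univ. arXiv:1406.4904.
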